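# Asymptotically Optimal Write Amplification in NAND Flash with a Limited Mapping Table under Uniform Random Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang and Kurkoski used the Lambert W function to express write amplification under uniform random writes as a function $\widehat A(\rho)$ of the overprovisioning factor. Their model does not charge for the mapping table. In this paper the controller has $m$ bits of RAM per logical page, stores pages uncoded, and programs the $B$ pages of a block in order. For fixed $\rho$ and at least $\log B$ logical blocks, the minimum write amplification over all online controllers is determined, up to an additive error that vanishes as $m$ and $B$ grow.

With one flash read per lookup, the answer is a staircase. Attaining $\widehat A(\rho)$ takes asymptotically $(\log B)/\widehat A(\rho)$ bits per page, and each further logarithm applied to the table size costs exactly one more write per user write. Every step has a closed form in the Lambert W function. For example, at $\rho=0.3$, tables of $0.5\log B$, $0.2\log B$ and $0.5\log\log B$ bits per page give the limits 2.36, 2.72 and 3.36. For pages of at least $B$ bits, the expression also covers tables kept partly in flash. Finally, when $\rho\to0$, with one read per lookup and under growth conditions on the size and number of blocks, the minimum is $(\frac12+o(1))\max\{1/\rho,\ \log(1/\rho)/m\}$.

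## I. Introduction

NAND flash is read and programmed in pages, but erased in blocks of many pages. The pages of a block must be programmed in order [11], and a block survives only a limited number of erasures.

A controller therefore sends each update to a fresh physical page and later reclaims blocks by copying out their valid contents. The number of physical writes per user write is the write amplification. Two resources keep it low. One is spare flash, measured by the overprovisioning factor $\rho$. The other is RAM for the table that maps logical pages to physical ones. A conventional table spends about 32 bits per page, or a gigabyte per terabyte with 4 KiB pages.

The first resource is well understood for uniform random writes. Improving on Agarwal and Marrow [2], Xiang and Kurkoski [1] obtained

$$\widehat A(\rho)=\frac{1+\rho}{1+\rho+\mathsf W\big(-(1+\rho)e^{-1-\rho}\big)}\tag{1}$$

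for greedy garbage collection, where $\mathsf W$ is the principal branch of the Lambert function; see also [3], [4]. Finite blocks are treated in [5], [6], and greedy collection is shown to be optimal in [7]. These results allow an unrestricted table.

The second resource has mainly been studied by building systems. Hybrid translation layers keep most data in address order [8]. Other designs move the table to flash [9], [10], [11], and SILT rewrites data into stores with successively smaller indexes [12]. These works do not determine the least write amplification that a given amount of RAM permits.

The closest theoretical work concerns memory that can be overwritten. With a constant fraction of spare slots, $O(1)$ bits per item suffice to locate all items, and no item ever moves [13]. In a succinct dictionary of $n$ keys, $O(\log^{(k)}n)$ wasted bits per key cost $\Theta(k)$ time per operation [14], [15]. That lower bound holds up to a constant factor and concerns memory with essentially no spare space.

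This paper determines the asymptotic trade-off among write amplification, overprovisioning, RAM and extra reads, for uncoded pages under uniform random writes. Theorem 1 gives the optimum for fixed $\rho$, with an additive error that vanishes as the block size and the RAM per page grow. It recovers (1) when RAM is plentiful. It also shows that, with single-read lookups, $O(1)$ bits per page force unbounded write amplification as blocks grow, for every fixed $\rho$. Theorem 2 treats small $\rho$ and single-read lookups. Under the growth conditions stated there, write amplification leaves its unrestricted value at $\rho\log(1/\rho)$ bits per page.

The key to the lower bound is that the position of a page in its block reveals when it was programmed. A table that locates a page programmed soon after its update must therefore remember when that update happened. The controller can forget this only by copying the page later. The matching controller combines repeated lazy sorting, as in [15, Section 2.1] and in the spirit of [12], with two garbage collection queues of different lengths.

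Section II gives the model. Section III states the expression and proves the lower bound, and Section IV attains it. Section V treats small overprovisioning. Section VI compares numerical values with (1).

## II. System Model

A block has $B$ physical pages, called *slots*. There are $n=UB$ logical pages and $T=\lfloor(1+\rho)U\rfloor$ blocks. The base of $\log$ is 2, $\log^{(j)}$ is its $j$-fold iterate, and $\log^*B$ is the least $j$ with $\log^{(j)}B\le1$.

**Assumption 1 (workload).** All logical pages are stored at time 0. At each time $t=1,2,\dots$, a request updates an independent, uniformly chosen page and creates a new *version* of it. An *instant* is a moment between the processing of two requests.

**Assumption 2 (flash).** The slots of a block are programmed in increasing order, at most once between erasures. Any number of blocks may be partly programmed. A programmed slot holds an uncoded *copy* of one version, or metadata, or padding. Each current version either has one *valid* slot, namely its latest copy, or is held in a write buffer. The buffer is free and holds up to $U\min\{m,\log B\}$ pages. Only blocks without valid slots may be erased.

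**Assumption 3 (table).** At each instant, the RAM is in one of at most $2^{mn}$ states. A lookup of an unbuffered page $i$ in state $\sigma$ first reads a slot $\pi(\sigma,i)$. The page is a *hit* if this is its valid slot, and a *miss* otherwise. What happens after a miss is unrestricted. The long-run average of the expected fraction of pages that are misses is at most $\delta$.

Thus single-read lookups correspond to $\delta=0$. For a table stored in flash and cached in RAM, $\delta$ is the cache miss rate of a uniformly random lookup.

After each request, the controller may perform any sequence of programs and erasures. Its write amplification is

$$A=\limsup_{H\to\infty}\frac{\mathsf E[\text{slots programmed during the first }H\text{ requests}]}{H}.$$

Let $A^*$ be the infimum of $A$ over all online controllers. Computation and scratch space used during a request are not charged.

The lower bounds allow the controller to be randomized and to base its decisions on the whole past. They also allow $\pi$ to depend on the time and on the controller's random bits. The constructions need none of this. They are deterministic, use no buffer, and keep their entire RAM state within $mn$ bits at every instant, for every request sequence.

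## III. Write Amplification Analysis

Let $L(\rho)$ be the positive root of $L/(1-e^{-L})=1+\rho$. Then (1) reads $\widehat A(\rho)=1/(1-e^{-L(\rho)})$. Put $\theta^*=1/\widehat A(\rho)$ and define

$$F(\theta)=\begin{cases}1+(1-\theta)\,\widehat A\!\left(\dfrac{\rho+\theta+\ln(1-\theta)}{1-\theta}\right),&0\le\theta\le\theta^*,\\[2mm]\widehat A(\rho),&\theta^*\le\theta\le1.\end{cases}\tag{2}$$

This function is continuous, and $F(0)=1+\widehat A(\rho)$. Next define

$$\theta_0=\frac1B,\qquad\theta_1=\delta+\frac m{\log B},\qquad\theta_{j+1}=\frac m{\log(1/\theta_j)}\quad(j\ge1),\tag{3}$$

stopping at the first term that is at least 1. Let $\theta_k$ be the last term below 1. For $m\ge1$, induction gives $\theta_j\ge1/\log^{(j)}B$, so $k<\log^*B$.

**Theorem 1.** *For every $\rho>0$ and $\varepsilon>0$ there is $m_0$ with the following property. Let $m,B\ge m_0$, $U\ge\log B$ and $0\le\delta\le1$. If $\delta>0$, let a page hold at least $B$ bits. Then, under Assumptions 1–3,*

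$$\big|A^*-\big(k-1+F(\theta_k)\big)\big|\le\varepsilon.\tag{4}$$

**Corollary 1.** *Fix $\rho$, let $\delta=0$ and $U\ge\log B$, and let $B\to\infty$.*

*(a) If $m=\theta\log^{(j)}B$ with $j\ge1$ and $0<\theta<1$ fixed, then $A^*\to j-1+F(\theta)$.*

*(b) $A^*\to\widehat A(\rho)$ if and only if $\liminf m/\log B\ge1/\widehat A(\rho)$.*

*(c) For every sufficiently large constant $m$, $A^*=\log^*B+O(1)$.*

A parametric form of (2) is used throughout. For $0\le\theta\le\theta^*$, define $L_1,L_2$ by

$$1-e^{-L_1}=\theta,\qquad L_1+\frac{(1-\theta)L_2}{1-e^{-L_2}}=1+\rho.\tag{5}$$

Then

$$F(\theta)=1+\frac{1-\theta}{1-e^{-L_2}}.\tag{6}$$

The function $L/(1-e^{-L})$ is increasing and $L_1\le L(\rho)$. Hence $L_1\le(1+\rho)\theta$, and so $L_2\ge L(\rho)\ge L_1$. The three lengths coincide at $\theta=\theta^*$.

*Proof of Corollary 1.* In (a), induction on (3) gives $\theta_i\sim m/\log^{(i)}B$ for $1\le i\le j$. Hence eventually $k=j$, and $\theta_k\to\theta$.

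For (b), let $\theta<\theta^*$ and $F=F(\theta)$. By (5) and (6),

$$(1-e^{-L_1})+(F-1)(1-e^{-L_2})=1,\qquad L_1+(F-1)L_2=1+\rho.$$

Since $L_1<L_2$, strict concavity gives $1<F(1-e^{-(1+\rho)/F})$. The right side increases with $F$ and equals 1 at $\widehat A(\rho)$, so $F>\widehat A(\rho)$. Now use (a) with $j=1$, the case $k=0$ of (4), and the monotonicity of $A^*$ in $m$.

For (c), induction gives $1/\theta_j\ge(\log^{(j)}B)/(2m)$ as long as $\log^{(j)}B>2m$. Hence $k=\log^*B-O(1)$. ∎

The lower bound needs two definitions. The *delay* of a copy is the time at which it is programmed minus the time at which its version was created. For the initial versions, extend the random request sequence to times $t\le0$, and regard their initial copies as programmed at time 0. A *class* is a set of copies in which membership is decided when the copy is programmed.

The following two lemmas are proved at the end of this section. Put $\psi(L)=e^L-1-L$.

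**Lemma 1.** *Fix a class and a window of $H$ consecutive requests. Let $aH$ be the expected number of class copies programmed in the window. Averaging over the instants just before these requests, let $xn$ be the expected number of valid class copies. With the same averaging, let $\zeta n$ be the expected number of unerased class copies that were invalidated by a request in the window. Then, for every $L\ge0$,*

$$(e^L-1)x-\zeta\le\psi(L)\Big(a+\frac nH\Big)+\frac{(1+\rho)e^L}{B}.\tag{7}$$

**Lemma 2.** *Let $m\ge2$ and $2/B\le\tau<1/2$. At any instant, the expected fraction of pages that are hits and whose valid copy has delay at most $\tau n$ is at most*

$$\frac{m'}{\log(1/(2\tau))},\qquad\text{where }m'=\frac{m+\log m+2\rho+7}{1-1/m}.$$

It suffices to prove (4) along sequences of parameters on which $m,B\to\infty$, $\theta_k$ converges, and either $k=0$ throughout or $k\ge1$ throughout. In Sections III and IV, $o(1)$ refers to such a sequence, and $\theta=\min\{\lim\theta_k,\theta^*\}$.

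*Proof of the lower bound in Theorem 1.* Consider a controller with finite $A$. All averages below are over the first $H$ requests, with $H\to\infty$ along a subsequence on which they converge. Writing $s=x+\zeta$, Lemma 1 gives, for fixed $L$,

$$e^Lx\le s+\psi(L)a+o(1).\tag{8}$$

The values of $s$ for disjoint classes sum to at most $1+\rho$.

If $k=0$, apply (8) to the class of all copies, with $L=L(\rho)$. Here $x\ge1-(\log B)/B$ and $e^L-(1+\rho)=\psi(L)\widehat A(\rho)$. Thus $A\ge\widehat A(\rho)-o(1)=F(\theta_0)-1-o(1)$, as required.

Now let $k\ge1$. For $1\le j\le k$, put

$$\ell_j=\log(1/\theta_{j-1}),\qquad\tau_j=\ell_j^2\,\theta_{j-1}=\ell_j^2\,2^{-\ell_j}.$$

By (3), $\theta_j\ge m/\ell_j\ge m\theta_{j-1}$. Since $\theta_k<1$, it follows that $\ell_j>m^{k-j+1}$, and so

$$\sum_{j=1}^k\frac1{\ell_j}\le\frac1{m-1}.\tag{9}$$

For $m\ge10$ we also have $2/B\le\tau_1<\dots<\tau_k$ and $\tau_j\le1/\ell_j$.

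Assign a copy to class $j$ if $j$ is the least index for which its delay is at most $\tau_jn$. Assign it to class $k+1$ if there is no such index. Let $a_j,x_j$ be the quantities of Lemma 1 for class $j$. Let $X_0$ be the average fraction of buffered pages, and put $X_j=X_0+x_1+\dots+x_j$.

The table limits the size of the early classes. We have $X_0\le m/B=m\theta_0$. Lemma 2 gives, uniformly in $1\le j\le k$,

$$X_j\le\delta+\frac mB+\frac{m'}{\ell_j-2\log\ell_j-1}\le(1+o(1))\,\theta_j.\tag{10}$$

For $j\ge2$, the last step uses $\delta+m/B\le\theta_1\le\theta_j/m$. In particular, $X_{j-1}\le m\theta_{j-1}$ for $1\le j\le k$.

It follows that almost every version needs a copy in each class $j\le k$. A version survives the next $\lfloor\tau_jn\rfloor$ requests with probability at least $1-\tau_j$. If it survives and receives no copy of class $j$, then it is counted in $X_{j-1}$ at no fewer than $\tau_jn$ instants. Summing over versions gives $X_{j-1}\ge\tau_j(1-\tau_j-a_j)$. Therefore

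$$a_j\ge1-\tau_j-\frac{m\theta_{j-1}}{\tau_j}\ge1-\frac2{\ell_j}.\tag{11}$$

By (9), the first $k-1$ classes cost at least $k-1-o(1)$ writes per request, even if $k$ is unbounded.

The last two classes share the flash space. By (10) and the bound on the buffer, $x_k\le\theta_k+o(1)$ and $x_k+x_{k+1}=1-X_{k-1}=1-o(1)$. Take $L_1,L_2$ from (5). Apply (8) to class $k$ with $L_1$ and to class $k+1$ with $L_2$, and add:

$$\begin{aligned}\psi(L_1)a_k+\psi(L_2)a_{k+1}&\ge e^{L_1}x_k+e^{L_2}x_{k+1}-(1+\rho)-o(1)\\&\ge e^{L_1}\theta+e^{L_2}(1-\theta)-(1+\rho)-o(1)\\&=\psi(L_1)+\psi(L_2)\big(F(\theta)-1\big)-o(1).\end{aligned}$$

If $\theta<\theta^*$, the second line uses $x_k\le\theta+o(1)$ and $L_1\le L_2$. If $\theta=\theta^*$, it uses $L_1=L_2$. The third line follows from (5) and (6).

By (11), $a_k\ge1-o(1)$. Multiply this by $\psi(L_2)-\psi(L_1)\ge0$, add it to the last display, and divide by $\psi(L_2)$. The result is $a_k+a_{k+1}\ge F(\theta)-o(1)$. Hence $A\ge k-1+F(\theta)-o(1)$. ∎

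It remains to prove the lemmas.

*Proof of Lemma 1.* For one block, let $z$ count its unerased class copies that were valid at the start of the window or have been programmed since. Let $g$ of these have been invalidated by requests, and let $v$ be valid. Put $y=z-g$, so that $v\le y$. Give the block the potential

$$\Phi(y,z)=\int_0^\infty(ye^{L-u}-z)_+\,du.$$

This function is nonnegative and subadditive, and $\Phi(1,1)=\psi(L)$. So the total potential starts at no more than $\psi(L)n$, and programming a class copy adds at most $\psi(L)$. An erasure cannot increase it. Copying or buffering a page does not change $y$ or $z$ on account of the slot that the page leaves.

A request invalidates a valid class copy in the block with conditional probability $v/n$, and this lowers $y$ by one. The derivative $\partial_y\Phi=(e^L-z/y)_+$ is nondecreasing in $y$. For $y\ge2$, the potential therefore falls by at least

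$$\Big(e^L-\frac z{y-1}\Big)_+\ge\frac{e^L(y-1)-z}{y}=e^L-1-\frac{g+e^L}{y}.$$

For $y=1$ the last expression is negative, so it is again a lower bound. Since $v\le y$, the expected fall is at least $\big((e^L-1)v-g-e^L\big)/n$. This also holds when $v=0$.

Sum over the $T$ blocks and the $H$ requests. The total expected fall is at most $\psi(L)(n+aH)$, and $T/n\le(1+\rho)/B$. This gives (7). ∎

*Proof of Lemma 2.* Fix the instant and the controller's random bits. Measure ages in units of $U$ requests, rounded down. Let $u_i$ be the age of the current version of page $i$. Let $c_i$ be the age of its valid copy if $i$ is a hit, and let $c_i=0$ otherwise. Put $d_i=u_i-c_i\ge0$. Note that $\mathsf Eu_i\le B$.

Any specified list of last update times for all $n$ pages has probability at most $n^{-n}$. A value of $u=(u_1,\dots,u_n)$ corresponds to at most $U^n$ such lists, and so has probability at most $B^{-n}$. Thus $u$ has entropy at least $n\log B$.

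Describe $u$ in three parts. Each part is given weights that sum to at most 1, and its cost is minus the logarithm of its weight.

1. *The RAM state and the set of hits.* Uniform weights give a cost of at most $mn+n$. This part determines the slot of every hit.

2. *For each block, the multiset of the ages $c_i$ of its hits.* Slots are programmed in order, so the first two parts determine every $c_i$. Give a multiset the weight $Z^{-1}\prod q_{c_i}$, where $q_c=2^{-1-c/B}$ and $Z=\prod_{c\ge0}(1-q_c)^{-1}$. Since $q_c\le1/2$ and $\sum_cq_c\le B$, we have $\log Z\le2B$. The cost over all blocks is at most $2(1+\rho)n+\sum_i(1+c_i/B)$.

3. *The numbers $d_i$.* Put $\eta=1/m$. Give $d<B$ the weight $\frac\eta{2B}\big(\frac B{d+1}\big)^{1-\eta}$, and give $d\ge B$ the weight $2^{-d/B}/(4B)$. Each of the two sums is at most $1/2$. With $\log^+=\max\{\log,0\}$, the cost of $d$ is at most
$$\log B+\log\frac4\eta+\frac dB-(1-\eta)\log^+\frac B{d+1}.$$

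The description determines $u$. By Gibbs' inequality, its expected cost is at least $n\log B$. Using $c_i+d_i=u_i$ and cancelling $n\log B$, we obtain

$$\frac1n\sum_i\mathsf E\log^+\frac B{d_i+1}\le m'.$$

A hit with delay at most $\tau n$ has $d_i+1\le\tau B+2\le2\tau B$. Its term in the sum is therefore at least $\log(1/(2\tau))$. ∎

## IV. A Matching Controller

The controller rewrites each update through $K$ levels, which need successively fewer table bits per page. A version leaves the last level at an age of about $L_1$ mean lifetimes. After that it is copied once every $L_2$ mean lifetimes.

**Proposition 1.** *Let $1\le K\le k+1$, and let $L_1,L_2>0$ be constants such that*

$$1-e^{-L_1}<\liminf\theta_K,\qquad L_1+\frac{L_2e^{-L_1}}{1-e^{-L_2}}<1+\rho.\tag{12}$$

*Under the hypotheses of Theorem 1, there is a controller with*

$$A\le K+\frac{e^{-L_1}}{1-e^{-L_2}}+o(1).$$

*At every instant at most $\delta n$ pages are misses, and a miss takes two reads.*

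This completes the proof of Theorem 1. If $\lim\theta_k>0$, take $K=k$ and the pair $(L_1,L_2)$ of (5). Decreasing $L_2$ slightly, and then $L_1$ by a sufficiently small amount, makes both inequalities in (12) strict. By (6), the bound approaches $k-1+F(\theta)$. If $\lim\theta_k=0$, take $K=k+1$, so that $\theta_K\ge1$, and perturb $L_1=L_2=L(\rho)$ in the same way. The bound approaches $k+\widehat A(\rho)=k-1+F(0)$.

*Proof of Proposition 1.* Fix $\theta'$ strictly between the two sides of the first inequality in (12), and $\alpha$ strictly between the two sides of the second. Then $\alpha>L_1+e^{-L_1}>1$. Let $\varepsilon>0$ be a small constant. Implied constants may depend on all these fixed quantities.

**Layout.** Divide the logical pages into independent *banks*. A bank has $\nu=U_0B$ pages, where $\lceil\log B\rceil\le U_0\le2\lceil\log B\rceil$, and receives $\lfloor(1+\rho)U_0\rfloor$ blocks. Thus $\log\nu=(1+o(1))\log B$. It suffices to treat one bank, with time counted in its own requests.

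A *log* is a list of blocks filled in order, and its programmed slots are its *entries*. A *run* is a sequence of entries in increasing order of logical address. To *flush* a log is to append its valid entries to another log as one run, and to erase it.

For $j<K$, let $p_j$ be the largest power of two not exceeding $\varepsilon2^{j-K}\theta_j\nu$. Let $r=p_K$ be the largest power of two not exceeding $\varepsilon\nu$. These are positive integers for large $B$, because $2^K=O(\log B)$ and $\theta_1\nu\ge mB$. Each $p_j$ divides the next. Put $h_i=\lceil L_i\nu/r\rceil$ for $i=1,2$.

There is one open log at each of the levels $1,\dots,K$. There are also closed logs at level $K$, and *cold* logs. Initially all pages form one run in a cold log created at time 0. On request $t$, the controller does the following, treating absent logs as empty.

1. Append the page to the open log of level 1, as a run of its own.
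2. For $j=1,\dots,K-1$ in turn, if $p_j\mid t$, flush level $j$ into the open log of level $j+1$.
3. If $r\mid t$, close the open log of level $K$ and open another. Then flush the log closed at time $t-h_1r$ and the cold log created at time $t-h_2r$ together, as a single run, into a new cold log.
4. If there are more than $\alpha\nu$ entries in all, or more than $\theta'\nu$ valid entries at level $K$, *rebuild*: rewrite each log as a single run of its valid entries.

A rebuilt run has number 0. Runs appended to a log are numbered $1,2,\dots$

**Flash space.** At every instant there are at most $\alpha\nu$ entries. A log that is not cold has at most $r$ entries, since its versions come from one window of at most $r$ requests. A cold log is a single run. It can therefore be read from front to back during a flush or rebuild, and each block can be erased once it has been passed. So the temporary extra space is at most $r+O(B)$.

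There are $K+O(1)=o(U_0)$ logs, each with at most one partly programmed block. The bank therefore fits if $\alpha+\varepsilon<1+\rho$.

**Writes.** A rebuild does not change the log to which a page belongs. Compare the controller with an ideal one that has unlimited space and omits step 4. The two have the same valid pages in each log, and the ideal one has at least as many entries.

A version survives $s$ requests with probability $(1-1/\nu)^s\le e^{-s/\nu}$. In the ideal system, it is written at most $K$ times before it becomes cold. Its cold copies are made at ages of at least $(L_1+iL_2)\nu$, for $i=0,1,\dots$ Its expected number of writes is thus at most $K+e^{-L_1}/(1-e^{-L_2})$.

It remains to show that rebuilds are rare. At a time $t\ge\nu^{3/2}$, first count only the versions created in the last $\nu^{3/2}$ requests. There are at most $(h_1+1)r$ entries that are not cold, and there are $h_2$ cold logs. So the expected number of entries in the ideal system is at most

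$$(h_1+1)r+h_2r\,\frac{e^{-L_1}}{1-e^{-L_2}}\le\Big(L_1+2\varepsilon+\frac{(L_2+\varepsilon)e^{-L_1}}{1-e^{-L_2}}\Big)\nu.$$

The expected number of valid entries at level $K$ is at most $(1-e^{-L_1-2\varepsilon}+o(1))\nu$. For small $\varepsilon$, both expectations lie $\Omega(\nu)$ below the thresholds of step 4.

A version contributes 0 or 1 to each count, depending only on when it was created and when it was superseded. Changing one request affects at most three versions. McDiarmid's inequality [16] states that a function of $s$ independent variables, each able to change it by at most $c$, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(sc^2))$. Here this gives $e^{-\Omega(\sqrt\nu)}$.

An older version has an entry only if some page received no request in a fixed stretch of $\nu^{3/2}-O(\nu)$ requests. This has probability at most $\nu e^{-\sqrt\nu+O(1)}$. A rebuild costs $\nu$ writes, so rebuilds add $o(1)$ to $A$.

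**The table for $\delta=0$.** The clock modulo $r$, the block lists and lengths of the logs, and one validity bit per slot take $O(\nu)$ bits. For each page in address order, store a prefix code for its log. If the log is not cold, also store a flag for run 0 and, when the flag is off, the run number. The valid entries of a log are ordered by run number and then by address. These data therefore determine every valid slot.

Use $O(1)$ bits to name a cold log or a log of level $K$, and $O(K-j)$ bits to name level $j<K$. Since $\sum_jp_j(K-j)=O(\nu)$, the names and flags take $O(\nu)$ bits.

At level $j\ge2$, a run number takes at most

$$\lceil\log(\nu/p_{j-1})\rceil\le\log(1/\theta_{j-1})+K-j+O(1)=m/\theta_j+K-j+O(1)$$

bits. At level 1 it takes at most $\lceil\log\nu\rceil=(1+o(1))m/\theta_1$ bits. Put $w_j=\varepsilon2^{j-K}$ for $j<K$, and $w_K=\theta'/\theta_K$. By the choice of $p_j$ and by step 4, at most $w_j\theta_j\nu$ pages of level $j$ have a nonzero run number. For small $\varepsilon$, eventually $\sum_jw_j\le1-\varepsilon$. The total size is therefore at most

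$$(1+o(1))\,m\nu\sum_jw_j+O(\nu)\le m\nu.\tag{13}$$

**The table for $\delta>0$.** Only level 1 changes. It has at most $w_1(\delta+m/\log B)\nu$ pages with a nonzero run number. For these, store the slot address in place of the run number. Pages of run 0 come first in their logs and are located as before.

Every $B$ requests, write a snapshot of all slot addresses of the bank to flash, using two reserved blocks alternately. A snapshot takes $O(\log^2B)$ pages, so this adds $o(1)$ to $A$. After a snapshot, drop addresses from RAM while more than $\lceil w_1m\nu/\log B\rceil$ remain, and mark the pages concerned. A mark is removed when the page is next written.

At most $w_1\delta\nu\le\delta\nu$ pages are ever marked at one time. A marked page is found by reading one page of the snapshot and then the data. At most $B$ addresses arrive between snapshots, and they take $O(\nu)$ bits. Level 1 thus uses at most $(1+o(1))w_1m\nu+O(\nu)$ bits, and (13) still holds. ∎

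## V. Small Overprovisioning

Theorem 1 fixes $\rho$ and lets $m$ grow. When $\rho$ is small, $\widehat A(\rho)\sim1/(2\rho)$, and a few extra writes matter little. The table can then be far smaller than one bit per page.

**Theorem 2.** *Under Assumptions 1–3, let $\delta=0$ and*

$$Q=\max\Big\{\frac1\rho,\ \frac{\log(1/\rho)}m\Big\}.$$

*Along any sequence of parameters with $\rho\log^*B\to0$, $Q=o(B/\log B)$ and $U\ge B$,*

$$A^*=\big(\tfrac12+o(1)\big)Q.\tag{14}$$

In this regime, $(1+o(1))\rho\log(1/\rho)$ bits per page are necessary and sufficient for $A^*\sim\widehat A(\rho)$. Below that size, write amplification is inversely proportional to the size of the table.

*Proof of the lower bound.* Apply Lemma 1 to all copies, in any window of $H=\lceil n\sqrt{\log(1/\rho)}/Q\rceil$ requests. The buffer holds $o(n/Q)$ pages. Hence $x=1-o(1)$, and counting slots gives $\zeta\le\rho+o(1/Q)$.

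The table gives a second bound on $\zeta$. Fix an instant and the controller's random bits. Let $D_\sigma$ be the set of slots outside the image of $\pi(\sigma,\cdot)$. If there are no misses, the actual state has $|D_\sigma|\le2\rho n$, and $D_\sigma$ contains all but $o(n/Q)$ of the invalid slots. Instants with a miss have vanishing long-run frequency when $\delta=0$, so they do not affect the average over windows.

For a fixed set $D$ with $|D|\le2\rho n$, let $N_D$ count the requests of the window that invalidate a slot in $D$. Each request does so with conditional probability at most $2\rho$. Thus $\mathsf E(2\rho)^{-N_D}\le2^H$. Summing over the at most $2^{mn}$ sets $D_\sigma$ of that size, and using Jensen's inequality, gives

$$\mathsf E\max_\sigma N_{D_\sigma}\le\frac{mn+H}{\log(1/(2\rho))}.$$

Hence $\zeta\le(1+o(1))\,m/\log(1/\rho)+o(1/Q)$. Together, the two bounds give $\zeta\le(1+o(1))/Q$.

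Take $L=2/Q$ in (7). Then $\psi(L)=(2+o(1))/Q^2$, $n/H=o(Q)$ and $1/B=o(1/Q)$. Averaging over consecutive windows gives $A\ge(1/2-o(1))Q$. ∎

*Proof of the upper bound.* Use banks of $\nu=U_0B$ pages with $B\le U_0\le2B$. Fix a small $\varepsilon>0$, and put

$$\gamma=\lfloor\rho Q\rfloor,\qquad P=\lfloor(1-\varepsilon)\nu/Q\rfloor,\qquad S=\lceil\log(1/\rho)\rceil.$$

Divide a bank into $\Gamma=\lceil\nu/\gamma\rceil$ *groups* of $\gamma$ consecutive pages, padding the last. A request rewrites its whole group, and an entry of a log is now a group. Since $\gamma\ge\rho Q/2$, we have $\Gamma/P=O(1/\rho)$.

Divide the groups into $S$ *segments* of $(1+o(1))\nu/S$ pages each. A segment has a main log, which holds all its groups in address order, and an update log.

Put $b_0=S$ and $b_{i+1}=2^{\sqrt{b_i}}$. Let $p_i$ be the largest power of two not exceeding $\max\{1,P/b_i\}$, and let $J$ be the first index with $p_J=1$. For $S\ge64$, we have $b_{i+1}\ge2b_i$ and $\sqrt{b_{i+1}}/4\ge2^{\sqrt{b_i}/4}$. Hence $J=O(\log^*B)$.

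An updated group passes through staging logs $J-1,\dots,0$. Log $i$ is flushed every $p_i$ requests, and simultaneous flushes are done in that order. Log 0 is flushed into the update logs of the segments, which ends a *phase* of $p_0$ requests.

The *load* of a segment is the number of requests to it in completed phases since it was last merged. At the end of a phase, while the total load is at least $P$, merge the next segment in cyclic order. A merge rewrites the main log with the current versions and erases the update log.

*Flash space.* A main log is rewritten from front to back, as in Section IV. The space used is at most $\nu+\gamma(P+O(P/S))+O((S+J)B)$. Here $\gamma P\le(1-\varepsilon)\rho\nu$ and $S+J=O(\log B)=o(\rho B)$. So the bank fits.

*Table.* Store every run as a set of groups, including its invalid entries. A group is found by its rank in the newest run that contains it. Staging log $i$ has at most $p_i/p_{i+1}$ runs, each of at most $p_{i+1}$ groups. All staging logs together therefore take at most

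$$\sum_{i<J}p_i\Big(\log\frac\Gamma{p_{i+1}}+O(1)\Big)\le\sum_{i<J}\frac P{b_i}\Big(\log\frac1\rho+\sqrt{b_i}+O(1)\Big)=O(P)$$

bits.

Since $P/p_0\le2S$, a merge occurs at least once in every $2S+1$ phases. So each entry of an update log comes from one of the last $O(S^2)$ phases. At any instant these entries form a set of fewer than $P$ pairs (group, phase). This set takes at most $P(\log(1/\rho)+O(\log S))$ bits. Block lists and counters take $O(B\log B)=o(P)$ bits. The total is at most $(1+o(1))P\log(1/\rho)\le m\nu$.

*Writes.* The staging and update logs cost at most $\gamma(J+1)=O(\rho Q\log^*B)=o(Q)$ writes per request.

The merges follow the cyclic rule known from ball recycling [17]. The cyclic pointer does not move during a phase, so its position is independent of that phase's requests. A request is therefore part of the load at the start of $(1+o(1))S/2$ merges on average. Every merge starts with a total load of at least $P$. So there are at most $(1+o(1))S/(2P)$ merges per request, and each costs $(1+o(1))\nu/S$ writes. Thus

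$$A\le(1+o(1))\frac\nu{2P}+o(Q)=\frac{(1+o(1))\,Q}{2(1-\varepsilon)}.$$

Letting $\varepsilon\to0$ proves (14). ∎

## VI. Numerical Comparison

Table I evaluates (2) and compares it with (1). Each value $F(\theta)$ is the limit of $A^*$ when $m,B\to\infty$ with $\delta+m/\log B\to\theta$. For single-read lookups and $m=\theta\log^{(j)}B$, add $j-1$.

**Table I. Limiting optimal write amplification**

| $\rho$ | $F(0.1)$ | $F(0.2)$ | $F(0.3)$ | $F(0.4)$ | Unrestricted table, (1) | $\theta^*$ |
|---|---|---|---|---|---|---|
| 0.15 | 4.42 | 4.07 | 4.02 | 4.02 | 4.02 | 0.25 |
| 0.30 | 3.00 | 2.72 | 2.50 | 2.37 | 2.36 | 0.42 |
| 1.00 | 2.09 | 1.94 | 1.80 | 1.67 | 1.26 | 0.80 |

At $\rho=0.3$ with single-read lookups, the value 2.36 of [1] is attained with about $0.42\log B$ bits per page, whatever the capacity of the device. With $0.2\log B$ bits the optimum is 2.72, and with $0.5\log\log B$ bits it is 3.36. On the first step of the staircase, a miss rate of $\delta$ is worth exactly $\delta\log B$ bits per page.

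These numbers are limits, not simulation results. The error terms in the proofs decay slowly, so the table should not be read as a prediction for a particular block size. For fixed $\rho$ and a large fixed $m$, Corollary 1 determines the optimum only up to an additive constant, and its exact value remains open.
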